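\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{The Famine of Portfolios:\\ Exactly How Many Search Problems Can Favor\\ a Team of Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Famine of Forte theorem concerns targets of size $k$ in a space of size $n$. It says that an algorithm reaches per-query success probability $q$ on at most a proportion $k/(nq)$ of search problems. We replace this estimate by an exact maximum that holds for many algorithms at once. With $s=\lfloor 1/q\rfloor$, the largest proportion of problems favorable to at least one of $r$ algorithms is $1-\binom{n-rs}{k}/\binom{n}{k}$ whenever $n-rs\ge 30ks$. No other restriction is placed on the parameters, and each algorithm may have its own threshold. For $r=o(k)$ we obtain the same formula once $n-rs\ge(1+o(1))k(s+1)$, which is asymptotically optimal. Both results follow from a theorem on unions of set families with bounded matching numbers. They also give the exact value of a short hint chosen with full knowledge of the target.
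\end{abstract}

\section{Introduction}

\textbf{PORT HALLORAN, the morning after the storm.} Several life rafts are adrift off an imaginary coast, and you command the aircraft sent to find them. Nobody knows where the rafts are. Each crew flies its own pattern, and you consider a crew well placed if every pass gives it, on average, a one percent chance of a sighting. You accept that any given crew will usually be badly placed. But you have many crews, and you need only one of them to be well placed. You could give each a small patch of its own. You could also draw up wide, overlapping patterns, hoping that several faint chances will add up for somebody. The pilots are waiting for your decision.

In the language of algorithmic search, the sea is a \textbf{search space}, the rafts form a \textbf{target set}, and the fleet is a \textbf{portfolio} of algorithms~\cite{HLH}. The No Free Lunch theorems fix the average performance of each crew~\cite{NFL}. Monta\~nez~\cite{FAMINE} bounded how often one crew can do well. His Famine of Forte theorem states that the proportion of problems on which an algorithm has expected per-query success at least $q_{\min}$ is at most $p/q_{\min}$, where $p=k/n$ is the density of the target. The same bound was later proved for other performance measures~\cite{SAM}.

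For one algorithm, a sharper answer can be read off from extremal set theory. At most $s=\lfloor 1/q_{\min}\rfloor$ favorable targets can be pairwise disjoint, and the largest families with this property are the subject of the Erd\H{o}s matching conjecture~\cite{ERDOS65}. (See~\cite{AFHRRS} for the link between weights and matchings.) Frankl~\cite{FRANKL} proved the conjecture for $n\ge(2s+1)k-s$. Recent preprints of Iarovikova et al.~\cite{IKK} and Ling~\cite{LING} prove it in all but finitely many cases.

These results say little about a fleet. For $r$ algorithms, adding the individual bounds gives nothing once $r$ is of order $q_{\min}/p$. Applying the matching conjecture to the union of the favorable families gives nothing once $rs\ge n/k$. Yet a portfolio must be about this large before it can serve most problems. We therefore ask:
\begin{quote}
\emph{How many search problems can a portfolio of a given size serve well?}
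\end{quote}

The Alon--Frankl--Lov\'asz theorem~\cite{AFL} implies that at least one target is left unserved when $n-rs>(s+1)(k-1)$. The exact counts we know of for smaller spaces than the matching conjecture allows concern $s=1$, that is, thresholds above one half. That case is Erd\H{o}s's problem on unions of intersecting families~\cite{ERDOS73}. Frankl and F\"uredi~\cite{FF} treated $r=2$ for $n>2.62k$. Ellis and Lifshitz~\cite{EL} treated fixed $r$ for $n\ge 2k+C(r)k^{2/3}$, and an improvement to $2k+C(r)\sqrt{k}$ is announced in~\cite{STAR}. Inozemtsev and Kupavskii~\cite{IK}, following~\cite{KK}, allow many families when $n$ is at least quadratic in $k$; see also~\cite{UNIFIED}. In difficult searches the thresholds of interest are far below one half, so $s$ is large, and the dependence on $s$ is the central issue.

\section{Contributions}

First, we determine the maximum proportion of favorable problems, and the extremal sets of targets, whenever $n-rs\ge 30ks$. This extends the admissible values of $rs$ from about $n/k$ to $n-30ks$. The condition is optimal up to its constant, uniformly in $k$, $r$ and $s$.

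Second, we reduce the constant to its optimal value when $r=o(k)$. The formula holds once $n-rs$ exceeds $(s+1)k$ by a lower-order term, and we determine the order of that term for $k^{1/3}(\ln k)^{2/3}\le r\le k$. We also show that for larger portfolios a constant-factor loss cannot be avoided.

Third, we remove the independence of target and information resource that is built into the original count. The resource may be chosen from a fixed list by someone who sees the target, and we find the exact proportion of targets on which this makes the algorithm succeed.

For $r=1$ our formula already follows from the work on matchings cited above. What is new is that it holds for many algorithms at arbitrary thresholds.

Several ingredients are borrowed. Applying a correlation inequality to a union of families goes back to Kleitman~\cite{KLEITMAN}. Ellis and Lifshitz~\cite{EL} combined it with biased measures, influences and the Kruskal--Katona theorem, and our second theorem follows their plan of approximate structure followed by exact counting. Our initial reduction extends the removal of trivial colors discussed in~\cite{KK}. The main new step is Lemma~\ref{PRUNE}, which discards most of the search space without weakening the correlation bound. This is what makes the first theorem independent of $r$.

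\section{Search Framework}

We work in the framework of~\cite{FAMINE}.

\subsection{The Search Problem}

A \textbf{search problem} is a triple $(\Omega,T,F)$. Here $\Omega$ is a set of $n$ elements, $T\subseteq\Omega$ is the target, and the \textbf{information resource} $F$ is a binary string that the algorithm may consult. Fix $k\ge1$, let $\tau_k$ be the collection of $k$-subsets of $\Omega$, and let $\B$ be any finite nonempty set of resources. The problems under consideration form the set $R=\tau_k\times\B$.

\subsection{The Search Algorithm}

At each step an algorithm draws a point of $\Omega$ from a distribution computed from its earlier queries and the information they extracted from $F$. A \textbf{portfolio} consists of algorithms $\A_1,\dots,\A_r$ and thresholds $q_1,\dots,q_r\in(0,1]$. We write
\begin{equation}\label{PARAMS}
s_i=\lfloor 1/q_i\rfloor,\qquad s=\max_i s_i,\qquad \sigma=\sum_i s_i,\qquad d=n-\sigma .
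\end{equation}

\section{Measuring Performance}

Let $q_{\A}(T,F)$ be the expected per-query probability of success: the mass that the sampling distributions of $\A$ put on $T$, averaged over the steps of a run and then over runs. By~\cite[Lemma 1]{FAMINE},
\begin{equation}\label{LINEAR}
q_{\A}(T,F)=\overline P_{\A}(T\mid F)
\end{equation}
for a probability distribution $\overline P_{\A}(\cdot\mid F)$ on $\Omega$ that does not depend on $T$. The \textbf{favorable problems} of a portfolio are
\[
R_{\rm fav}=\{(T,F)\in R : q_{\A_i}(T,F)\ge q_i\text{ for some }i\}.
\]

Our benchmark is the \textbf{partition portfolio}. Choose disjoint sets $S_i\subseteq\Omega$ with $|S_i|=s_i$, and let $\A_i$ sample uniformly from $S_i$. Since $1/s_i\ge q_i$, a problem is favorable exactly when its target meets $\bigcup_iS_i$. Thus $\binom dk$ targets are left unserved.

\section{Main Results}

The theorems are proved in the Appendix.

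\subsection{Famine of Portfolios}

\begin{thm}(Famine of Portfolios)\label{MAIN}
If $d\ge30ks$, then every portfolio satisfies
\begin{equation}\label{BOUND}
\frac{|R_{\rm fav}|}{|R|}\le 1-\binom{n-\sigma}{k}\Big/\binom nk .
\end{equation}
Equality holds if and only if, for each $F\in\B$, the targets favorable under $F$ are exactly those meeting some set of $\sigma$ elements. In particular, the partition portfolio is optimal.
\end{thm}

The right side of~\eqref{BOUND} is at most $\sigma p\le\sum_i p/q_i$, which for $r=1$ is the Famine of Forte bound. Unlike that sum, it stays below one throughout the stated range.

\subsection{Famine at Small Advantage}

\begin{thm}(Famine at Small Advantage)\label{NEAR}
There is an absolute constant $C$ such that the conclusions of Theorem~\ref{MAIN} also hold whenever
\begin{equation}\label{RANGE}
d\ge(s+1)\left(k+C\sqrt{rk}+C(k^2\ln k)^{1/3}\right).
\end{equation}
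\end{thm}

Take a common threshold $q_{\min}\to0$ and $r=o(k)$. Then~\eqref{RANGE} asks only that $q_{\min}\ge(1+o(1))p$. At $q_{\min}=p$, uniform sampling makes every problem favorable. So in this regime the exact formula covers asymptotically the whole range in which the original theorem has content. Theorem~\ref{NEAR} uses a stability theorem from Ling's preprint~\cite{LING}, while Theorem~\ref{MAIN} does not.

\subsection{Where the Formula Ends}

\begin{thm}(Necessity of the Square-Root Term)\label{LOWER}
There are absolute constants $c>0$ and $j_0$ with the following property. Let $s\ge1$, $r\ge2$ and $j\ge j_0$ be integers, and put $\Delta=\lfloor cr\sqrt j\rfloor$ and $k=rj-\Delta$. Then some portfolio of $r$ algorithms, with all $s_i=s$ and $d=(s+1)(k+\Delta)$, violates~\eqref{BOUND}.
\end{thm}

The construction adapts the Frankl--F\"uredi example for $r=2$, $s=1$~\cite{FF}. Since $\Delta\ge c\sqrt{rk}-1$, the term $\sqrt{rk}$ in~\eqref{RANGE} has the right order for every $s$. Taking $j=j_0$ and $r\to\infty$ shows that $30ks$ in Theorem~\ref{MAIN} cannot be replaced by $(1+o(1))k(s+1)$.

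\subsection{Unions of Families}

The \textbf{matching number} $\nu(\G)$ is the largest number of pairwise disjoint members of a family $\G$. Theorems~\ref{MAIN} and~\ref{NEAR} come from the following statement.

\begin{thm}(Unions of Families with Bounded Matching Numbers)\label{UNION}
Let $\G_1,\dots,\G_r\subseteq\tau_k$ satisfy $\nu(\G_i)\le s_i$ for positive integers $s_i$, and define $s,\sigma,d$ from these as in~\eqref{PARAMS}. Suppose that (a) $d\ge30ks$, or (b) condition~\eqref{RANGE} holds. Then at least $\binom dk$ members of $\tau_k$ lie in no $\G_i$. If there are exactly $\binom dk$, they are the $k$-subsets of one $d$-element set.
\end{thm}

\subsection{Success Under Arbitrary Dependence}

\begin{cor}(Famine Despite Hints)\label{HINT}
Fix one algorithm $\A$ and a threshold $q_{\min}\in(0,1]$. Put $r=|\B|$, $s=\lfloor1/q_{\min}\rfloor$ and $d=n-rs$, and assume (a) or (b). If $T$ is uniform on $\tau_k$ and $F\in\B$ depends on $T$ in any way, then
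\[
\Pr\big(q_{\A}(T,F)\ge q_{\min}\big)\le1-\binom{n-rs}{k}\Big/\binom nk .
\]
Some algorithm and some rule for choosing $F$ attain the bound.
\end{cor}

For instance, a hint of $b$ bits from a fully informed adviser is worth, at best, exactly a partition portfolio of $2^b$ algorithms.

\section{Examples}

\subsection{The Number of Algorithms Needed}

Suppose we want to serve all but a proportion $\delta$ of problems at a common threshold, where $\binom{30ks}{k}/\binom nk\le\delta<1$. Adding the Famine of Forte bounds shows only that $r\ge(1-\delta)q_{\min}/p$. By Theorem~\ref{MAIN}, the minimum portfolio size is exactly the least $r$ with
\[
\binom{n-rs}{k}\le\delta\binom nk .
\]
Indeed, every smaller $r$ has $n-rs>30ks$, so the theorem applies to it.

\subsection{Search with Truthful Feedback}

Suppose each algorithm makes at most $N$ queries and is told after each whether it has hit the target. Call a target favorable if some algorithm hits it with probability at least $q$. Until its first hit, an algorithm behaves as it would if every answer were negative. Its hitting probabilities for disjoint targets therefore sum to at most $N$. Theorem~\ref{UNION} now gives~\eqref{BOUND} with $s_i=\lfloor N/q\rfloor$, under (a) or (b). The bound is attained when algorithm $i$ queries a random $N$-subset of $S_i$.

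\subsection{Rescue at Sea}

Give the opening story an extravagant scale: $n=10^{12}$, $k=10^6$, $q_{\min}=10^{-2}$ and $r=10^5$. The summed Famine of Forte bound equals $10$, and the matching conjecture places no restriction on the union because $rs>n/k$. Theorem~\ref{MAIN} shows that the least possible proportion of unserved configurations is $\binom{n-10^7}{k}/\binom nk\approx e^{-10}$. The commander attains it by giving each crew one hundred cells of its own.

\section{Conclusion}

When the required advantage over uniform sampling is substantial, the best portfolio divides up the search space and lets each algorithm watch its own part. This remains true until only a constant multiple of $k/q_{\min}$ elements is left unassigned. We have not determined the best constant in Theorem~\ref{MAIN} or the maximum outside the two stated ranges, and we do not claim that the last term of~\eqref{RANGE} is necessary.

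\section{Appendix: Proofs}

\subsection{Notation and Quoted Results}

A \textbf{down-set} is a family of subsets of a finite ground set $V$ that is closed under taking subsets. For a down-set $\D$, the \textbf{restriction} $\D-J$ consists of the members disjoint from $J$, on the ground set $V\setminus J$. The \textbf{link} of $x$ is $\D/x=\{A\subseteq V\setminus\{x\}:A\cup\{x\}\in\D\}$, on the ground set $V\setminus\{x\}$.

For $t>0$, let $\mu_t$ be the law of a random subset of the ground set containing each element independently with probability $1-e^{-t}$. For nonempty $\D$ put
\[
\gamma_t(\D)=-t^{-1}\ln\mu_t(\D)\ge0 .
\]
The sets avoiding $s$ given elements have $\gamma_t=s$ for all $t$. For every down-set, $\mu_t(\D)$ is nonincreasing in $t$, and
\begin{equation}\label{BASIC}
\mu_t(\D)\le\mu_t(\D-J)\le e^{t|J|}\mu_t(\D),\qquad \mu_{2t}(\D)\le\mu_t(\D)^2 .
\end{equation}
The last inequality holds because the union of two independent $\mu_t$-sets has law $\mu_{2t}$. For $\G\subseteq\tau_k$, let $\D(\G)$ be the down-set of subsets of $\Omega$ containing no member of $\G$.

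We quote four results.

\emph{Harris's inequality}~\cite{HARRIS}. Down-sets on a common ground set satisfy $\mu_t(\bigcap_i\D_i)\ge\prod_i\mu_t(\D_i)$.

\emph{The Kruskal--Katona theorem}, in Lov\'asz's form~\cite{LOVASZ}. If a down-set has $\binom x\ell$ members of size $\ell$, with $x\ge\ell$ real, then it has at least $\binom xj$ members of each size $j\le\ell$. Consequently~\cite{BT}, the proportions $\pi_j$ of $j$-subsets of the ground set that lie in the down-set satisfy
\begin{equation}\label{LEVELS}
\pi_j\ge\pi_\ell^{\,j/\ell}\ge\pi_\ell\qquad(1\le j\le\ell).
\end{equation}

\emph{Frankl's theorem}~\cite{FRANKL}. If $N\ge(2s+1)\ell-s$, a family $\mathcal H$ of $\ell$-subsets of an $N$-set with $\nu(\mathcal H)\le s$ has at most $\binom N\ell-\binom{N-s}\ell$ members.

\emph{Ling's stability theorem}~\cite[Theorem 1.3, with all families equal]{LING}. There are absolute constants $K_0,L_0>0$ with the following property. Let $s,\ell\ge2$, $s+\ell\ge K_0$ and $N\ge(s+1)\ell$. A \emph{candidate} is either a clique, consisting of all $\ell$-subsets of a set of size $(s+1)\ell-1$, or the family of all $\ell$-subsets meeting a set of $s$ centers. Let $M$ be the largest size of a candidate. For every family $\mathcal H$ of $\ell$-subsets of an $N$-set with $\nu(\mathcal H)\le s$, some candidate $\mathcal T$ satisfies
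\begin{equation}\label{LINGEQ}
1-\frac{|\mathcal T|}{M}+\min\left\{1,\frac{|\mathcal H\triangle\mathcal T|}{M}\right\}\le L_0\left(1-\frac{|\mathcal H|}{M}\right).
\end{equation}
We use this last result only in Lemma~\ref{STABLE}, for part (b) of Theorem~\ref{UNION}.

\subsection{Basic Lemmas}

\begin{lem}(Cost of One Family)\label{ONE}
If $\G\subseteq\tau_k$, $\nu(\G)\le s$, $s\ge1$ and $t\le1/(4s)$, then $\gamma_t(\D(\G))\le s$.
\end{lem}

\begin{proof}
We use the standard passage to a large ground set~\cite{DS}. Put $\theta=1-e^{-t}<1/(2s+1)$. Enlarge $\Omega$ to $N$ elements and put $\ell=\lfloor\theta N\rfloor$. Let $\mathcal H_N$ consist of the $\ell$-sets containing a member of $\G$, so that $\nu(\mathcal H_N)\le s$. By Frankl's theorem, a uniform $\ell$-set lies outside $\mathcal H_N$ with probability at least $\binom{N-s}{\ell}/\binom N\ell$. As $N\to\infty$, this probability tends to $\mu_t(\D(\G))$ and the lower bound tends to $e^{-ts}$.
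\end{proof}

\begin{lem}(Deleting One Element)\label{DELETE}
For a nonempty down-set $\D$ and an element $x$,
\[
\mu_t(\D/x)\le1+\gamma_t(\D-x)-\gamma_t(\D)\le\frac{\mu_t(\D/x)}{\mu_t(\D)} .
\]
\end{lem}

\begin{proof}
Call the three quantities $a$, $h$ and $b$, in order. We have $\mu_t(\D)=e^{-t}\mu_t(\D-x)+(1-e^{-t})a$. Since $\D/x\subseteq\D-x$, both $a$ and $b$ lie in $[0,1]$. Convexity of the exponential gives
\begin{align*}
e^{th}&=1+\frac{(e^t-1)a}{\mu_t(\D-x)}\ge1+(e^t-1)a\ge e^{ta},\\
e^{-th}&=1-(1-e^{-t})b\ge e^{-tb}. \qedhere
\end{align*}
\end{proof}

\begin{lem}(Growth When All Links Are Large)\label{GROWTH}
Let $\D$ be a nonempty down-set and put $m(u)=\mu_u(\D)$.
\begin{enumerate}
\item[(i)] If $a\in[0,1]$ and $\mu_u(\D/x)\ge a$ for all $x$, then
\[
-m'(u)\ge\frac{2m(u)(1-m(u))}{(2-a)(1-e^{-u})} .
\]
\item[(ii)] If $\mu_{2t}(\D)\ge e^{-1/4}$ and $\mu_{2t}(\D/x)\ge1/2$ for all $x$, then $\gamma_t(\D)\le\frac{10}{11}\gamma_{2t}(\D)$.
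\end{enumerate}
\end{lem}

\begin{proof}
Put $\theta=1-e^{-u}$ and $I_x=\mu_u(\D-x)-\mu_u(\D/x)\in[0,1-a]$. Expand the indicator $f$ of $\D$ in the orthonormal $\theta$-biased Fourier basis. The standard influence identities~\cite{OD} are
\[
\sum_S|S|\hat f(S)^2=\theta(1-\theta)\sum_xI_x,\qquad
\hat f(\{x\})^2=\theta(1-\theta)I_x^2,\qquad
-m'=(1-\theta)\sum_xI_x .
\]
Therefore
\[
2m(1-m)=2\sum_{S\ne\emptyset}\hat f(S)^2\le\theta(1-\theta)\sum_x(I_x+I_x^2)\le(2-a)\,\theta\,(-m'),
\]
which is (i).

For (ii), let $G(u)=-\ln m(u)$. On $[t,2t]$ we have $G\le1/4$, and (i) applies with $a=1/2$. Thus
\[
G'(u)\ge\frac43\cdot\frac{1-e^{-G(u)}}{u}\ge\frac76\cdot\frac{G(u)}u .
\]
It follows that $G(2t)\ge2^{7/6}G(t)$. Since $2^{-1/6}<10/11$, this proves (ii).
\end{proof}

\begin{lem}(From One Level to All Levels)\label{COUNT}
Let $k\le d\le N$ be integers and let $\lambda=e^t-1$. If a down-set $\U$ on $N$ elements has at most $\binom dk$ members of size $k$, then
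\[
e^{tN}\mu_t(\U)\le e^{td}+\lambda(N-d)\sum_{\ell=0}^{k-2}\binom N\ell\lambda^\ell .
\]
\end{lem}

\begin{proof}
The left side equals $\sum_{A\in\U}\lambda^{|A|}$. By Kruskal--Katona, $\U$ has at most $\binom d\ell$ members of each size $\ell\ge k$, and the same is true for $\ell=0$. For $1\le\ell<k$ it has at most $\binom N\ell\le\binom d\ell+(N-d)\binom N{\ell-1}$. Multiply by $\lambda^\ell$ and sum.
\end{proof}

\subsection{Reduced Systems}

Call a $k$-set \textbf{uncovered} if it lies in no $\G_i$. We simplify the system in Theorem~\ref{UNION} as follows. Suppose that, for some $i$ and $x$, the members of $\G_i$ avoiding $x$ have matching number less than $s_i$. Remove $x$ from $\Omega$, remove all sets containing $x$ from every family, and lower $s_i$ by one. If $s_i$ becomes zero, then $\G_i$ is empty and we discard it.

This step preserves $d$, and every uncovered set of the new system was uncovered in the old one. So the conclusion of Theorem~\ref{UNION} for the new system implies it for the old one. We keep the original $r$ and $s$ as upper bounds on the number of families and on the $s_i$, while $n$ and $\sigma$ refer to the current system. If every family is eventually discarded, the ground set has $d$ elements and all its $k$-subsets are uncovered, as required.

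We may therefore assume that the system is \textbf{reduced}: at least one family remains, and for every $i$ and $x$ the family $\G_i$ has $s_i$ pairwise disjoint members avoiding $x$. Put
\[
\D_i=\D(\G_i),\qquad\U=\bigcap_i\D_i,\qquad L(t)=n-\sum_i\gamma_t(\D_i).
\]
The members of $\U$ of size $k$ are the uncovered sets. If $A$ avoids the $s_i$ disjoint members just mentioned, then $A\cup\{x\}$ contains no member of $\G_i$, because $\nu(\G_i)\le s_i$. Hence
\begin{equation}\label{GAP}
\mu_u(\D_i/x)\ge e^{-uks}\qquad\text{for all }i,\ x\text{ and }u>0 .
\end{equation}

\subsection{Portfolios of Any Size}

Harris's inequality and Lemma~\ref{ONE} give $e^{tn}\mu_t(\U)\ge e^{td}$. When $n$ is much larger than $d$, the sets of size less than $k$ could account for all of this. The next lemma reduces the ground set enough to exclude that possibility.

\begin{lem}(Pruning the Search Space)\label{PRUNE}
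Suppose the system is reduced and $d\ge30ks$. Then there are $t\in(0,1/(8s)]$, real numbers $L\ge d$ and $w>0$, and a set $W\subseteq\Omega$ of size $N>d$ such that, with $\U_W$ the restriction of $\U$ to $W$,
\begin{gather}
tL\ge3.75k,\qquad e^{tN}\mu_t(\U_W)\ge e^{t(L+w)},\label{P1}\\
N\le2.45L+14.2w,\qquad N-d\le11e^{k/8}(L+w-d).\label{P2}
\end{gather}
\end{lem}

\begin{proof}
\emph{Choosing the scale.} By Lemma~\ref{ONE}, $d\le L(u)\le n$ for $u\le1/(4s)$. Among the numbers $t=2^{-j}/(8s)$, $j=0,1,\dots$, we can therefore choose one maximizing $tL(2t)$. Put $L=L(2t)$. Comparison with $1/(8s)$ and with $t/2$ gives
\[
tL\ge\frac d{8s}\ge3.75k,\qquad L(t)\le2L .
\]

\emph{Deleting elements.} Treat each $\D_i$ separately. While the current down-set has an element $x$ whose link has $\mu_{2t}$-measure less than $1/2$, delete $x$. Record the pair $j=(i,x)$, and let $a_j$ be the square root of that measure. By~\eqref{BASIC} and~\eqref{GAP},
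\begin{equation}\label{ARANGE}
e^{-k/8}\le a_j\le1/\sqrt2 .
\end{equation}
Let $\J$ be the set of all recorded pairs, and let $\D_i'$ be the final down-sets. Define
\[
\Gamma=\sum_i\gamma_{2t}(\D_i'),\qquad E=e^{1/4}\sum_{j\in\J}a_j^2,\qquad a(K)=\sum_{j\in K}a_j\quad(K\subseteq\J).
\]
Every restriction of $\D_i$ has $\mu_{2t}$-measure at least $e^{-2ts}\ge e^{-1/4}$. Summing Lemma~\ref{DELETE} at scale $2t$ over all deletions gives $0\le|\J|+\Gamma-(n-L)\le E$, that is,
\begin{equation}\label{CORE}
L+\Gamma-E\le n-|\J|\le L+\Gamma .
\end{equation}

\emph{Restoring some elements.} We recover the loss $E$ by undoing some deletions and passing to scale $t$. For $K\subseteq\J$, let $\D_i^K$ be obtained from $\D_i$ by deleting only those $x$ with $(i,x)\in\J\setminus K$. Put $N_K=n-|\J|+|K|$.

Pass from $\D_i^K$ to $\D_i'$ by deleting the other recorded elements in their original order. When $j=(i,x)\in K$ is reached, the link of $x$ is a restriction of the link that defined $a_j$. By~\eqref{BASIC}, its $\mu_t$-measure is at least $a_j$. Lemma~\ref{DELETE}, and Lemma~\ref{GROWTH}(ii) applied to each $\D_i'$, now give
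\[
\sum_i\gamma_t(\D_i^K)\le|K|-a(K)+\tfrac{10}{11}\Gamma .
\]
Together with~\eqref{CORE}, this yields
\begin{equation}\label{RESTORE}
N_K-\sum_i\gamma_t(\D_i^K)\ge L+\tfrac1{11}\Gamma+a(K)-E .
\end{equation}
For $K=\J$ the left side is $L(t)\le2L$. Hence
\begin{equation}\label{TOTAL}
a(\J)\le L+E .
\end{equation}

Now let $K$ consist of the $\lceil\sqrt2\,a(\J)\rceil$ pairs with the largest $a_j$. There are enough pairs by~\eqref{ARANGE}. The weights $\sqrt2\,a_j$ lie in $[0,1]$ and sum to at most $|K|$, so
\[
a(K)\ge\sum_{j\in\J}(\sqrt2\,a_j)\,a_j=\sqrt2\,e^{-1/4}E\ge\tfrac{11}{10}E .
\]
Put $N=N_K$ and $w=(\Gamma+a(K))/11$. Then the right side of~\eqref{RESTORE} is at least $L+w$. If $\J\neq\emptyset$, then $a(K)>0$. If $\J=\emptyset$, then $\Gamma>0$, because the families are nonempty. In both cases $w>0$, and so $N\ge L+w>d$.

\emph{Verifying the claims.} At most $n-N$ elements occur in pairs of $\J\setminus K$. Choose an $N$-set $W$ avoiding them. The restriction of $\D_i$ to $W$ is a restriction of $\D_i^K$, so Harris's inequality, \eqref{BASIC} and~\eqref{RESTORE} give~\eqref{P1}.

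By~\eqref{CORE}, $N\le L+\Gamma+|K|$. Using~\eqref{TOTAL} and $L\ge30$, we obtain
\[
N\le(1+\sqrt2)L+1+\Gamma+\tfrac{10\sqrt2}{11}a(K)\le2.45L+14.2w .
\]
Using~\eqref{ARANGE} instead, we obtain
\[
N-d\le L-d+\Gamma+e^{k/8}a(K)\le11e^{k/8}(L+w-d). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{UNION}(a)]
We show that a reduced system leaves more than $\binom dk$ sets uncovered. Suppose it does not. Apply Lemma~\ref{PRUNE}, and put $\Lambda=L+w>d$ and $\lambda=e^t-1\le1.066t$. Convexity, \eqref{P1} and Lemma~\ref{COUNT} give
\begin{equation}\label{FINAL}
\frac{\Lambda-d}{\Lambda}\,(e^{t\Lambda}-1)\le e^{t\Lambda}-e^{td}\le\lambda(N-d)\sum_{\ell=0}^{k-2}\frac{(\lambda N)^\ell}{\ell!} .
\end{equation}
For $k=1$ the sum is empty, which is a contradiction. For $k\ge2$, put
\[
y=tL/k\ge3.75,\qquad z=t\Lambda/k\ge y,\qquad X=2.62y+15.2(z-y).
\]
By~\eqref{P2}, $\lambda N\le kX$. As $X\ge1$, the sum in~\eqref{FINAL} is at most $X^{k-2}e^k$. The second inequality of~\eqref{P2} then gives
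\[
e^{kz}-1\le\frac{11\cdot1.066\,kz}{X^2}\,\big(e^{9/8}X\big)^k\le0.46\,k\,\big(e^{9/8}X\big)^k,
\]
where we used $X\ge2.62z$ and $z\ge3.75$. Moreover,
\[
X=15.2z-12.58y\le15.2(z-3.1)\le15.2\,e^{z-4.1},
\]
so $e^{9/8}X\le0.8e^z$. Since $k(0.8)^k<1.65$ for every positive integer $k$, we get $e^{kz}-1\le0.76e^{kz}$. This is impossible, because $kz\ge7.5$.
\end{proof}

\subsection{Small Advantage}

\begin{lem}(Nearly Extremal Families)\label{STABLE}
There is an absolute constant $C_0$ with the following property. Let $\G\subseteq\tau_k$ be nonempty with $\nu(\G)\le s$, and put $\D=\D(\G)$. Let $0<\varepsilon\le1$ and $t'=(1+\varepsilon)t$, and assume $1-e^{-t'}<1/(s+1)$. Then some $J\subseteq\Omega$ with $|J|\le s$ satisfies
\[
s-|J|+\sum_{x\in J}\mu_{t'}(\D/x)\le\frac{C_0}{\varepsilon}\,\big(s-\gamma_t(\D)\big).
\]
\end{lem}

\begin{proof}
Write $\gamma=\gamma_t(\D)$ and $\theta=1-e^{-t}$. The hypothesis gives $t'<\ln(1+1/s)\le1/s$.

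Suppose first that $s=1$. Let $J=\{x\}$, where $x$ minimizes $a=\mu_{t'}(\D/x)$. With $m(u)=\mu_u(\D)$, define
\[
\phi(u)=\ln\frac{1-m(u)}{m(u)}-\ln(e^u-1).
\]
Lemma~\ref{GROWTH}(i) gives $\phi'\ge0$ everywhere, and $\phi'(u)\ge a/(2u)$ for $u\le t'$. At least one of any two complementary sets lies in $\D$, so $\phi(t')\le\phi(\ln2)\le0$. Hence $e^{\phi(t)}\le(1+\varepsilon)^{-a/2}\le1-a\varepsilon/4$, and
\[
e^{t\gamma}=1+(e^t-1)e^{\phi(t)}\le e^t(1-\theta a\varepsilon/4).
\]
Since $\theta\ge t/2$, this gives $1-\gamma\ge a\varepsilon/8$, as required.

Now let $s\ge2$. Apply~\eqref{LINGEQ} to the families $\mathcal H_N$ constructed in the proof of Lemma~\ref{ONE}, and let $N\to\infty$. The density of a clique is at most $((s+1)\theta)^\ell$, which tends to zero. Also $M/\binom N\ell\to1-e^{-ts}$ and $|\mathcal H_N|/\binom N\ell\to1-e^{-t\gamma}$. The left side of~\eqref{LINGEQ} is nonnegative, so $\gamma\le s$. By concavity of $v\mapsto1-e^{-tv}$, the limit of the right side is at most $L_0(1-\gamma/s)$. If this last number is at least one, then $J=\emptyset$ works.

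Otherwise, for large $N$ the candidate $\mathcal T$ is not a clique, and $|\mathcal H_N\triangle\mathcal T|\le L_0(M-|\mathcal H_N|)$. Pass to a subsequence on which the centers lying in $\Omega$ form a fixed set $J$. Consider the $\ell$-sets outside $\mathcal H_N$ that contain a given center $x$ and no other center. They all belong to $\mathcal H_N\triangle\mathcal T$. By~\eqref{BASIC}, their limiting density is at least $\theta e^{-t(s-1)}\mu_t(\D/x)$ if $x\in J$, and at least $\theta e^{-t(s-1)}\mu_t(\D)$ if $x\notin\Omega$. We have $\theta e^{-t(s-1)}\ge t/e$ and $\mu_t(\D)\ge1/e$. Summing over the centers gives
\[
\frac t{e^2}\Big(s-|J|+\sum_{x\in J}\mu_t(\D/x)\Big)\le L_0(e^{-t\gamma}-e^{-ts})\le L_0t(s-\gamma).
\]
Since $\mu_{t'}(\D/x)\le\mu_t(\D/x)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{UNION}(b)]
By part (a), we may assume $d<30ks$. Take a reduced system with at most $\binom dk$ uncovered sets. It suffices to find a $d$-set all of whose $k$-subsets are uncovered. Put
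\[
\varepsilon=\frac C{300}\Big(\sqrt{r/k}+(\ln k/k)^{1/3}\Big).
\]
Condition~\eqref{RANGE} reads $d\ge(1+300\varepsilon)k(s+1)$, so $\varepsilon<1/10$. By taking $C$ large, we make each of
\[
k,\qquad\varepsilon^2k/r,\qquad\varepsilon^3k/\ln k
\]
larger than any prescribed absolute constant. In particular, $r\le k$ and $\varepsilon\ge k^{-1/3}$. We use these facts to absorb factors $e^r$ and fixed powers of $k$ into exponentials.

Define $t$ by $1-e^{-t}=(1+\varepsilon)k/d$. Put $t'=(1+\varepsilon)t$ and $\theta'=1-e^{-t'}$. Then
\[
d\theta'\le(1+3\varepsilon)k,\qquad(1+\varepsilon)(s+1)\theta'\le1,\qquad t'\le1/s,\qquad t'\sigma\le r .
\]
Harris's inequality gives $e^{tn}\mu_t(\U)\ge e^{tL(t)}$. By Lemma~\ref{COUNT} with $N=n$ and the Chernoff bound,
\[
t(L(t)-d)\le e^{t(L(t)-d)}-1\le(e^t-1)\,\sigma e^{t\sigma}\Pr\big(\mathrm{Bin}(n,1-e^{-t})\le k\big)\le2t\sigma e^{r-\varepsilon^2k/3}.
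\]
Note that $L(t)-d=\sum_i(s_i-\gamma_t(\D_i))$. Put $\eta=e^{-\varepsilon^2k/4}$, so that $k^2\eta<1$. Lemma~\ref{STABLE} supplies sets $J_i$ with $|J_i|\le s_i$ and
\begin{equation}\label{CLOSE}
\sum_i\Big(s_i-|J_i|+\sum_{x\in J_i}\mu_{t'}(\D_i/x)\Big)\le\eta\sigma .
\end{equation}

\emph{Case 1: $s>k$.} We derive a contradiction. Choose $i$ whose term in~\eqref{CLOSE} is at most $\eta s_i$, and let
\[
H=\{x\in J_i:\mu_{t'}(\D_i/x)\le1/k\}.
\]
Then $s_i-|H|\le k\eta s_i<s_i$, so $H$ is nonempty. Because the system is reduced, $\G_i$ has $s_i$ disjoint members avoiding a chosen element of $H$. At most $|H|-1$ of them meet $H$. Select $s_i-|H|+1$ that avoid $H$, and let $Y$ be their union. Then $|Y|\le k(k\eta s+1)\le2s$. For $x\in H$, let $\mathcal E_x$ be the restriction of $\D_i/x$ to $V=\Omega\setminus(Y\cup H)$. By~\eqref{BASIC}, $\mu_{t'}(\mathcal E_x)\le e^3/k$.

Put $g=\lceil\varepsilon s\rceil$, so that $(s+g)\theta'\le1$. Form $s+g$ disjoint random blocks in $V$: each element independently joins at most one block, and joins any given block with probability $\theta'$.

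Any $g$ specified blocks all lie in $\mathcal E_x$ with probability at most $\mu_{t'}(\mathcal E_x)^g$. To see this, switch the elements one at a time to the rule of joining each block independently. Given the placement of the other elements, the event either is impossible or requires the current element to avoid some $h$ blocks. The switch changes its probability from $1-h\theta'$ to $(1-\theta')^h$, which is no smaller.

So the probability that some $x\in H$ has $g$ or more blocks in $\mathcal E_x$ is at most
\[
s\binom{s+g}g\Big(\frac{e^3}k\Big)^g\le s\Big(\frac{2e^4}{\varepsilon k}\Big)^g\le se^{-g}<1,
\]
since $g\ge s^{2/3}$. Thus, in some outcome, every $x\in H$ has more than $s$ blocks outside $\mathcal E_x$. Assign distinct such blocks $A_x$ greedily. The sets $A_x\cup\{x\}$ are pairwise disjoint and avoid $Y$, and each contains a member of $\G_i$. With the members selected earlier, this gives $s_i+1$ disjoint members of $\G_i$, a contradiction.

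\emph{Case 2: $s\le k$.} Now $\sigma\le k^2$ and $d<30k^2$. The right side of~\eqref{CLOSE} is less than one, so $|J_i|=s_i$ for all $i$. Choose a $d$-set $Q$ disjoint from every $J_i$. Put $\ell=\lceil(1+4\varepsilon)k\rceil$, so that $(s+1)\ell\le d$.

Consider the links $\D_i/x$ with $x\in J_i$, restricted to $Q$. Let $\alpha$ be the largest proportion of the $(k-1)$-subsets of $Q$ contained in one of them. Let $\beta$ be the corresponding maximum for $\ell$-subsets. By~\eqref{BASIC} and~\eqref{CLOSE}, each restricted link has $\mu_{t'}$-measure at most $e^rk^2\eta$. A $\mu_{t'}$-subset of $Q$ has size at most $\ell$ with probability at least $1/2$. So~\eqref{LEVELS} gives $\beta\le2e^rk^2\eta\le e^{-\varepsilon^2k/5}$. It also gives $\alpha\ge\beta^{(k-1)/\ell}\ge\beta^{1-\varepsilon}$. Therefore
\begin{equation}\label{SUPER}
\beta\le\alpha e^{-\varepsilon^3k/5}\le\frac{\alpha}{60k^4} .
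\end{equation}

Fix $i$ and a set $Z$ disjoint from $Q\cup J_i$. Choose disjoint $\ell$-subsets $A$ and $A_x$ $(x\in J_i)$ of $Q$ uniformly at random. If $A\cup Z$ contains a member of $\G_i$, then some $A_x$ lies in $\D_i/x$, because $\nu(\G_i)\le s_i$. Hence
\begin{equation}\label{RARE}
\Pr(A\cup Z\notin\D_i)\le s_i\beta .
\end{equation}
By monotonicity, the same bound holds when $A$ is a uniform subset of $Q$ of size $k$ or $k-1$.

Taking $Z=\emptyset$ shows that at least $(1-\sigma\beta)\binom dk$ of the $k$-subsets of $Q$ are uncovered. Next we find $z\notin Q$ such that $A\cup\{z\}$ is uncovered for at least a proportion $\alpha-\sigma\beta$ of the $(k-1)$-sets $A\subseteq Q$. If some element lies outside $Q\cup\bigcup_iJ_i$, take it as $z$ and apply~\eqref{RARE} with $Z=\{z\}$ to every family. Otherwise the $J_i$ are pairwise disjoint. In that case take $i$ and $z\in J_i$ attaining $\alpha$, and apply~\eqref{RARE} with $Z=\{z\}$ to the other families.

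Since $\binom dk\le d\binom d{k-1}$ and $\sigma(d+1)\le30k^4$, inequality~\eqref{SUPER} shows that the number of uncovered sets is at least
\[
\binom dk+\binom d{k-1}\big(\alpha-\sigma(d+1)\beta\big)\ge\binom dk+\frac\alpha2\binom d{k-1}.
\]
This forces $\alpha=0$. Then $\beta=0$, and every $k$-subset of $Q$ is uncovered.
\end{proof}

\subsection{The Search Theorems}

\begin{proof}[Proof of Theorems~\ref{MAIN} and~\ref{NEAR}]
Fix $F\in\B$ and let $\G_i=\{T\in\tau_k:q_{\A_i}(T,F)\ge q_i\}$. By~\eqref{LINEAR}, disjoint members of $\G_i$ have masses at least $q_i$ that sum to at most one. Thus $\nu(\G_i)\le s_i$. Theorem~\ref{UNION} gives the bound and its equality case for this $F$. Average over $F$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{HINT}]
Apply Theorem~\ref{UNION} to the $r$ families $\{T\in\tau_k:q_{\A}(T,F)\ge q_{\min}\}$, $F\in\B$. For equality, choose disjoint $s$-sets $S_F$ and let the algorithm sample uniformly from $S_F$. Whenever possible, supply an $F$ with $S_F\cap T\ne\emptyset$.
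\end{proof}

\begin{proof}[Proof of Theorem~\ref{LOWER}]
Let $\Omega$ consist of $r$ blocks of size $h=(s+1)j+s$. Algorithm $i$ samples uniformly from block $i$ and has threshold $(j+1)/h$. Then $s_i=s$ and $d=(s+1)rj=(s+1)(k+\Delta)$. A target is unserved exactly when it has at most $j$ elements in each block. Let $U$ be the number of such targets. We show that $U<\binom dk$, assuming as we may that $c\le1/2$.

Put $\theta=1/(s+1)$. The variance of $\mathrm{Bin}(h,\theta)$ is at least $j/2$, so its point probabilities are at most $C_1/\sqrt j$ for an absolute constant $C_1$. The shortfalls from $j$ in the $r$ blocks are nonnegative and sum to $\Delta$. Hence
\[
U\theta^k(1-\theta)^{n-k}\le\binom{\Delta+r-1}{r-1}\Big(\frac{C_1}{\sqrt j}\Big)^r\le\big(e(1+2c\sqrt j)\big)^{r-1}\Big(\frac{C_1}{\sqrt j}\Big)^r .
\]
On the other hand, the standard entropy lower bound for a binomial coefficient, together with $D(x\|\theta)\le(x-\theta)^2/(\theta(1-\theta))$ for the binary relative entropy, gives
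\[
\binom dk\theta^k(1-\theta)^{d-k}\ge\frac{e^{-dD(k/d\,\|\,\theta)}}{\sqrt{8k}}\ge\frac{e^{-2\Delta^2/(rj)}}{\sqrt{8rj}}\ge\frac{e^{-r}}{\sqrt{8rj}} .
\]
Finally, $(1-\theta)^{n-d}=(1-\theta)^{rs}\ge e^{-r}$. Dividing, and using $r\ge2$, we obtain
\[
U\Big/\binom dk\le\Big(C_2\big(2c+j^{-1/2}\big)\Big)^{r-1}
\]
for an absolute constant $C_2$. This is less than one when $c$ is small enough and $j_0$ is large enough.
\end{proof}

\end{document}
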